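# Linearized Policy Regret for Embedding Model Routing: Minimax Rates from Softmax Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Golrezaei and Jaillet (2026) route $d$-dimensional queries among $M$ embedding models of rank $s$ with $O(s\sqrt{MT\log d})$ linearized policy regret, and ask whether the factor $s$ is necessary. Standard lower bounds do not apply to this metric, because a learner can shrink its own gradients by saturating the softmax. We prove that the minimax rate is $\Theta(s\sqrt{MT})$ for $d\ge5M$ and all sufficiently large $T$. The lower bound holds with rank-one models and no misspecification, against every randomized learner with bounded parameters, and its constant does not depend on the bound. More generally, in high enough dimension the rate is set by the Frobenius radius of the comparator class, so Euclidean policy gradient is optimal. For learners with deterministic updates, saturation starts to help when the parameters reach order $\sqrt T$. The main tool is a rigidity theorem: a random log-quadratic policy that is stationary with respect to a comparator must reproduce the comparator's nondegenerate $M$-way ties.

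## 1 Introduction

A retrieval system with several embedding models must decide which one serves each query. Dai, Golrezaei and Jaillet (2026), henceforth DGJ, propose making this choice by a softmax over quadratic scores. The resulting loss is non-convex, so they measure performance by *linearized policy regret*. Their Hypentropy Policy Gradient (HPG) algorithm keeps it at $O(s\sqrt{MT\log d})$ against comparators of nuclear norm at most $2s$. They leave open whether an $\Omega(s)$ dependence is necessary.

To see the difficulty, take the usual hard bandit instance, with a single unit query $q$. A learner that gives model 1 the matrix $2s\,qq^\top$ and the other models zero has gradients of order $Me^{-2s}$. Its linearized regret is exponentially small in $s$, although it never learns anything. Increasing $s$ strengthens the comparator, but it also lets the learner erase the gradients against which the comparator is scored. This raises the question: ***Can a learner use softmax saturation to beat the $s\sqrt{MT}$ rate?***

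**Minimax Rates (Section 3).** No learner with a fixed parameter bound can do so asymptotically, even if it randomizes and uses a ball much larger than the comparator's. Only the factor $\sqrt{\log d}$ can be removed from the guarantee of HPG. If comparators also have spectral norm at most 1, the minimax rate becomes $\Theta(\sqrt{sMT})$.

**Hard Instances (Section 4).** We mix *probe* queries, which hide a bandit problem, with rare *anchor* queries, which charge the learner for saturating on the probes. Both are realized with two items and rank-one models.

**Softmax Rigidity (Section 5).** We prove that suitable anchors exist however large the learner's parameter bound is. By duality, this is a statement about distributions over log-quadratic policies, which we establish by continuing the softmax analytically toward zero temperature.

### 1.1 Related Literature

**Online Linear Optimization.** Our upper bound applies projected gradient descent (Zinkevich, 2003) to the estimator of DGJ, in place of hypentropy (Ghai et al., 2020). It is routine, and Euclidean regularization was already used to remove dimension factors for low-rank measurements by Yang et al. (2020). Our contribution is the lower bound. Known lower bounds for convex losses (Abernethy et al., 2008), including recent ones for matrix problems (Bansal and Liu, 2026; Blanchard et al., 2026), do not have to contend with a learner that can switch off the gradient. We know of no earlier lower bound for the metric of DGJ.

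**Bandits and Policy Gradient.** Our probes hide one bandit problem per context, following Auer et al. (2002) and Chu et al. (2011). Foster and Krishnamurthy (2018) study other surrogates, namely ramp and hinge losses. Mei et al. (2020) and Lattimore (2026) exhibit failures of softmax policy gradient. Those results concern the true reward of particular algorithms, whereas ours concern the surrogate and whole classes of algorithms.

**First-Order Equilibria.** The stationarity condition in Section 5 is a family of expected variational inequalities (Zhang et al., 2025); see also Cai et al. (2024) and Ahunbay (2024). Converting constraints on distributions into pointwise certificates by duality is familiar from the theory of correlated equilibria (Hart and Schmeidler, 1989). To our knowledge, the rigidity theorem is new.

## 2 Setup: Linearized Regret over Spectral Balls

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. For $z\in\mathbb R^M$, let $\pi(z)$ be its softmax, and set
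$$H(z)=\operatorname{diag}\pi(z)-\pi(z)\pi(z)^\top,\qquad \operatorname{dev}(z)=\min_{a\in\mathbb R}\|z-a\mathbf 1\|.$$
Thus $H$ is the Jacobian of $\pi$, and $y^\top H(z)y'$ is the covariance of $y$ and $y'$ under $\pi(z)$. The letter $c$ denotes positive absolute constants. Throughout, $M\ge2$.

**Model.** We use the model of DGJ. Queries $q\in\mathbb R^d$ and items $a\in\mathcal A$ have norm at most 1. Without misspecification, model $m$ recommends $a$ with probability proportional to $\exp(a^\top\Psi_mq)$, and the mean reward of $a$ is $a^\top\Psi^*q$. All kernels have spectral norm at most 1, and $\operatorname{rank}\Psi_m\le s$. Let $R_m(q)$ be the expected reward of model $m$. An instance is *simple* if it has two items, rank-one kernels, no misspecification and no additive reward noise.

**Protocol.** A parameter $\mathbf W=(W_1,\dots,W_M)$ consists of symmetric $d\times d$ matrices and gives logits $z_{\mathbf W}(q)=(q^\top W_mq)_m$. In round $t$, the learner fixes $\mathbf W_t$, sees $q_t$, and draws $m_t\sim\pi(z_{\mathbf W_t}(q_t))$. It then observes the recommended item and its reward. The public history $\mathcal H_t$ lists the queries, models, items and rewards of the first $t$ rounds. The adversary sees only $\mathcal H_{t-1}$ when choosing $q_t$.

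**Regret.** Let $\mathbb B$ be the set of symmetric matrices in the unit ball of a unitarily invariant norm. Define
$$\ell(q,y;\mathbf W,\mathbf W')=y^\top H(z_{\mathbf W}(q))\big(z_{\mathbf W'}(q)-z_{\mathbf W}(q)\big).$$
With $\mathcal L_t(\mathbf W)=-R(q_t)^\top\pi(z_{\mathbf W}(q_t))$, the linearized policy regret is
$$\widetilde{\mathfrak R}_T=\sup_{\mathbf W^*\in\mathbb B^M}\mathbb E\sum_{t=1}^T\langle\nabla\mathcal L_t(\mathbf W_t),\mathbf W_t-\mathbf W^*\rangle=\sup_{\mathbf W^*\in\mathbb B^M}\mathbb E\sum_{t=1}^T\ell\big(q_t,R(q_t);\mathbf W_t,\mathbf W^*\big).$$
Theorems 3 and 5 of DGJ bound this quantity for $\mathbb B=\{\|W\|_*\le2s\}$. Put
$$F_k=\max\{\|W\|_F:W\in\mathbb B,\ \operatorname{rank}W\le k\},\qquad F=F_d .$$

A learner is *$K$-bounded* if $\|W_{t,m}\|_2\le K$ always, and *proper* if $W_{t,m}\in\mathbb B$ always. It is *deterministic* if $\mathbf W_t$ is a function of $\mathcal H_{t-1}$. HPG is proper and deterministic. Its parameter-free version is $2d$-bounded and deterministic.

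## 3 Minimax Rates: Tradeoff between Learning and Saturation

There are two ways to make linearized regret small: learn, or saturate. Both bounds are proved in Appendix A.

**Proposition 1 (Learning).** *Euclidean projected policy gradient is proper and deterministic, and has $\widetilde{\mathfrak R}_T\le F\sqrt{10MT}$ on every instance, misspecified or not.*

**Proposition 2 (Saturating).** *Let $K\ge F_1$. Without misspecification, the constant parameter $(KI,0,\dots,0)$ has $\widetilde{\mathfrak R}_T=O(T\log^2M/K)$.*

By Proposition 2, a lower bound on simple instances must limit $K$ relative to $T$. Our main result needs no other restriction on the learner. From now on, fix $k$ with $F_k\ge1$.

**Theorem 3 (Main Lower Bound).** *Let $d\ge5kM$ and $K<\infty$. There is $T_0=T_0(k,M,F_k,K)$ such that, for every $T\ge T_0$ and every $K$-bounded learner, some simple instance gives*
$$\widetilde{\mathfrak R}_T\ge c\,F_k\sqrt{MT}.$$

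The constant $c$ is independent of $K$. The bound matches Proposition 1 whenever matrices of rank at most $d/(5M)$ attain a constant fraction of the Frobenius radius. Table 1 lists three cases.

**Table 1: Minimax Linearized Regret for Large $T$**

| Comparator ball | Dimension | Bound of DGJ | Minimax rate |
|---|---|---|---|
| $\lVert W\rVert_*\le2s$ | $d\ge5M$ | $s\sqrt{MT\log d}$ | $\Theta(s\sqrt{MT})$ |
| $\lVert W\rVert_*\le2s,\ \lVert W\rVert_2\le1$ | $d\ge10sM$ | $s\sqrt{MT\log d}$ | $\Theta(\sqrt{sMT})$ |
| $\lVert W\rVert_F\le2s$ | $d\ge5M$ | not covered | $\Theta(s\sqrt{MT})$ |

The first row answers the question of DGJ. Comparing it with the third shows that the nuclear ball is no easier than the Frobenius ball containing it, so promoting low rank brings no worst-case gain.

The threshold $T_0$ comes from a duality argument and is not explicit. The next two theorems are quantitative.

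**Theorem 4 (Proper Learners).** *Let $M\ge3$ and $d\ge10kM$. For proper, possibly randomized learners, Theorem 3 holds with $T_0=\operatorname{poly}(k,M,F_k)$. If $d\ge10kM+M^2F_k^2$, the queries can also be taken i.i.d.*

**Theorem 5 (Deterministic Learners).** *Let $d\ge5kM$ and $K\ge1$. For every $T$ and every deterministic $K$-bounded learner, some simple instance gives*
$$\widetilde{\mathfrak R}_T\ge\min\Big\{c\,F_k\sqrt{MT},\ \frac{T}{K\cdot\operatorname{poly}(k,M,F_k)}\Big\}.$$

For the balls in Table 1, Theorem 5 matches the better of Propositions 1 and 2 in its joint dependence on $K$ and $T$. To improve on the minimax rate, a deterministic learner needs parameters of order $\sqrt T$. Beyond that scale, it can ignore the data altogether. Theorem 5 also shows that parameter-free HPG is optimal up to logarithms once $T$ is polynomially large.

**Where the Factor $s$ Comes From.** Our instances have rank one, so the factor $s$ reflects only the size of the comparator ball. The matrices $W_m^*$ that motivate this ball in Proposition 1 of DGJ are the symmetric parts of $(\Psi^*)^\top\Sigma_{\mathcal A}\Psi_m$, where $\Sigma_{\mathcal A}$ is the item covariance. Since $\operatorname{Tr}\Sigma_{\mathcal A}\le1$, they have nuclear norm at most 1 at any rank, and competing with them alone costs $O(\sqrt{MT})$. The factor $s$ is the price of admitting sharper routers, such as $2sW_m^*$.

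## 4 Hard Instances: Probes and Anchors

### 4.1 Rank-One Experts and Their Comparators

Fix an integer $n\ge2kM$ and a set $S\subseteq[M]$ with $|S|\ge M/5$. Outside the proof of Theorem 4, we take $n=2kM$ and $S=[M]$.

Let $\lambda_1,\dots,\lambda_k$ be the top singular values of a matrix attaining $F_k$. Put $N_i=\lfloor n\lambda_i^2/F_k^2\rfloor$, and discard every $i$ with $N_i<M$. The remaining $N_i$ sum to some $N$ with $n/2\le n-kM\le N\le n$. Partition $[N]$ into blocks $J_i$ of sizes $N_i$.

Choose orthonormal vectors
$$g_0,\qquad g_i,\qquad h_{i,m},\qquad f_j,\qquad w_m,$$
where $i$ ranges over blocks, $m\in[M]$ and $j\in[N]$. There are at most $3kM+n\le5n/2$ of them.

Draw independent uniform signs $\sigma_{j,m}$ for $m\in S$, and put $\sigma_{j,m}=0$ otherwise. Write $\sigma_j=(\sigma_{j,m})_m$. For $\delta>0$ with $\delta^2N\le3/4$, define a simple instance by
$$\mathcal A=\{-1,1\},\qquad \Psi^*=g_0^\top,\qquad \Psi_m=\psi_m^\top,\qquad \psi_m=\tfrac12w_m+\delta\sum_j\sigma_{j,m}f_j .$$
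Its rewards are exactly
$$R_m(q)=\langle g_0,q\rangle\tanh\langle\psi_m,q\rangle.\tag{1}$$

Set $L=F_k/(16\sqrt{2n})$. For $m\in S$, the comparator is
$$W_m^\sigma=\tfrac12\sum_i\big(g_i\theta_{i,m}^\top+\theta_{i,m}g_i^\top\big),\qquad \theta_{i,m}=16L\Big(\sum_{j\in J_i}\sigma_{j,m}f_j+\sqrt M\,h_{i,m}\Big).$$
It symmetrizes a matrix with singular values $\|\theta_{i,m}\|\le16L\sqrt{2N_i}\le\lambda_i$, so it lies in $\mathbb B$. For $m\notin S$, Appendix D supplies a fixed $W^\sigma_m\in\mathbb B$ whose quadratic form vanishes on all the probes below.

### 4.2 Probes

For $j\in J_i$ and $b\in[-2,2]^M$, define the *probe*
$$p_j(b)=\tfrac14\Big(g_0+g_i+f_j+\tfrac1{\sqrt M}\sum_mb_mh_{i,m}\Big).$$
It has norm at most $3/4$. With $\Delta=\frac14\tanh\frac\delta4\in[\delta/20,\delta]$,
$$R(p_j(b))=\Delta\sigma_j,\qquad z_{\mathbf W^\sigma}(p_j(b))=L(\sigma_j+b).\tag{2}$$
Thus $b$ moves the comparator's logits without changing the rewards.

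In round $t$, the adversary draws $j$ uniformly from $[N]$ and computes the posterior means
$$\bar\sigma=\mathbb E[\sigma_j\mid\mathcal H_{t-1},j],\qquad \overline{\mathbf W}=\mathbb E[\mathbf W^\sigma\mid\mathcal H_{t-1}].$$
The round's probe is $p=p_j(b)$ with $b=-\bar\sigma$, so that $\overline{\mathbf W}$ has an $M$-way tie at $p$. For i.i.d. queries we use $b=0$ instead.

**Lemma 6 (Information).** *Suppose each query is orthogonal to all but at most one $f_j$. Given $\mathcal H_{t-1}$, the $M$ vectors $(\sigma_{j,m})_{j\in[N]}$ and the parameter $\mathbf W_t$ are independent. Moreover, $\mathbb E\|\bar\sigma\|^2\le\delta^2T/N$.*

**Lemma 7 (Regret on a Probe).** *Let $\mu=1+L+1/(ML)$. In the setting of Lemma 6, for either choice of $b$,*
$$\mathbb E\big[\ell(p,R(p);\mathbf W_t,\mathbf W^\sigma)\mid\mathcal H_{t-1},j,\mathbf W_t\big]\ge\Delta\Big(\frac L{600}-\frac{15L\|\bar\sigma\|^2}M-\mu\operatorname{dev}(z_{\mathbf W_t}(p))^2\Big).$$

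The last term measures the learner's escape through saturation. Anchors cancel it.

### 4.3 Anchors

**Definition 1 (Anchor).** An *anchor* is a finite list of pairs $(q_l,y_l)\in\mathbb R^d\times\mathbb R^M$. Each $q_l$ has norm at most $3/4$, and is orthogonal to every $w_m$ and to all but at most one $f_j$. The anchor's *weight* is $\sum_l\|y_l\|$. It *pins* $p$ if every $\mathbf W$ available to the learner satisfies
$$\sum_l\ell(q_l,y_l;\mathbf W,\overline{\mathbf W})\ge\mu\operatorname{dev}(z_{\mathbf W}(p))^2-\frac L{1200}-\frac{243L\|\bar\sigma\|^2}M.\tag{3}$$

The vectors $y_l$ are arbitrary, whereas the true rewards obey (1). However, perturbing a query by $O(\beta)$ along $g_0$ and the $w_m$ can produce any reward vector of size $\beta^2$, up to an error $\delta$. Anchors need only act at the scale $\Delta\asymp T^{-1/2}$, so this suffices.

**Lemma 8 (Reduction).** *Let $K\ge F_k$, and consider a $K$-bounded learner. Suppose that, for every history and every $j$, the probe is pinned by an anchor of weight at most $Q$. Then for $T\ge\operatorname{poly}(n,K,Q)$, some simple instance gives $\widetilde{\mathfrak R}_T\ge cF_k\sqrt{MT}$. If $b=0$ and the anchors depend only on $j$, the queries are i.i.d.*

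Lemmas 6–8 are proved in Appendix B. The weight $Q$ affects only the required horizon, which is why $K$ does not enter the constant in Theorem 3.

## 5 Softmax Rigidity

Consider the queries $\sqrt x\,p_j(-\bar\sigma+v/L)$ for $x\in(0,1]$ and $v\in[-L,L]^M$. By (2), the logits of $\overline{\mathbf W}$ on them are $xv$. Those of a $K$-bounded parameter are $x\zeta(v)$, where $\zeta$ belongs to the compact set
$$\mathcal Z=\big\{\zeta:\mathbb R^M\to\mathbb R^M\text{ polynomial of degree}\le2\ :\ \|\zeta(v)\|_\infty\le K\text{ on }[-L,L]^M\big\}.$$

A randomized learner might try to neutralize all anchors by mixing saturated policies whose contributions cancel. The next theorem rules this out.

**Theorem 9 (Rigidity).** *Let $\zeta$ be a random element of $\mathcal Z$ such that*
$$\mathbb E\big[H(x\zeta(v))\,(v-\zeta(v))\big]=0\qquad\text{for all }x\in(0,1],\ v\in[-L,L]^M.\tag{4}$$
*Then almost surely all coordinates of $\zeta(0)$ are equal.*

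Varying $v$ is essential: at $v=0$ alone, every exchangeable law of $\zeta(0)$ satisfies (4).

The proof extends (4) to all $x$ and studies the limit $x\to\infty$. We first show that the learner's leading model can change only where the comparator has a tie. Since $\zeta$ is quadratic, it follows that each model at $v=0$ either shares the lead or trails by a fixed margin. A trace identity then excludes trailing models.

**Corollary 10 (Existence of Anchors).** *For all $\mu,\varepsilon>0$, there are finitely many $x_l\in(0,1]$, $v_l\in[-L,L]^M$ and $y_l\in\mathbb R^M$ such that*
$$\sum_l x_l\,y_l^\top H(x_l\zeta(v_l))\,(v_l-\zeta(v_l))\ge\mu\operatorname{dev}(\zeta(0))^2-\varepsilon\qquad\text{for all }\zeta\in\mathcal Z.$$

Appendix C proves both statements and deduces Theorem 3.

## 6 Conclusion and Future Research

The guarantee of HPG is optimal up to $\sqrt{\log d}$, and Euclidean projection removes that factor. Randomization and larger fixed parameter sets do not improve the asymptotic rate.

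The construction also shows how far the surrogate can be from the routing objective. On the nuclear-ball instances of Theorem 3, the reward of every model on every issued query is within $\delta$ of its known value at $\sigma=0$. Routing greedily on those known values has exact regret at most $2\delta T=O(M\sqrt T)$ against *all* policies, whatever $s$ is. In the other direction, Proposition 2 gives small linearized regret to a router that ignores its feedback.

We do not know whether $T_0$ in Theorem 3 can be polynomial for learners that are both randomized and improper. Our bounds also leave open the range $d<5M$. Finally, our anchors use short queries, as the model of DGJ allows, and the rate for queries of norm exactly 1 remains open.

# Technical Appendices

## A Omitted Proofs for the Upper Bounds

**Proof of Proposition 1.** Let $r_t$ be the observed reward, and let
$$\hat G_{t,m}=-r_t\big(\mathbb 1[m_t=m]-\pi_m(z_{\mathbf W_t}(q_t))\big)q_tq_t^\top.$$
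Lemma 2 of DGJ states that this is a conditionally unbiased estimate of the gradient, with $\mathbb E\sum_m\|\hat G_{t,m}\|_2^2\le10$. Each $\hat G_{t,m}$ has rank at most one, so the same bound holds in Frobenius norm.

Start at zero, and let $W_{t+1,m}$ be the Frobenius projection of $W_{t,m}-\eta\hat G_{t,m}$ onto $\mathbb B$. Projections are non-expansive, so
$$2\eta\langle\hat G_{t,m},W_{t,m}-W_m^*\rangle\le\|W_{t,m}-W_m^*\|_F^2-\|W_{t+1,m}-W_m^*\|_F^2+\eta^2\|\hat G_{t,m}\|_F^2 .$$
Summing gives $\widetilde{\mathfrak R}_T\le MF^2/(2\eta)+5\eta T$. Take $\eta=F\sqrt{M/(10T)}$. ∎

**Proof of Proposition 2.** Put $x=\|q\|^2$. The mean recommended item is a 1-Lipschitz function of $\Psi_mq$, because its Jacobian is the covariance of a vector of norm at most 1. Hence $|R_m(q)-R_{m'}(q)|\le2x$.

Any two coordinates of $z_{\mathbf W^*}(q)-z_{\mathbf W}(q)$ differ by at most $3Kx$. Writing the covariance as a sum over pairs, a round contributes at most
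$$3Kx^2(1-\|\pi\|^2)\le6Kx^2(1-\pi_1)\le6Kx^2\min\{1,Me^{-Kx}\}=O(\log^2M/K).\qquad∎$$

## B Omitted Proofs for Probes and Anchors

### B.1 Information (Lemma 6)

Consider the joint law of $\sigma$, the learner's private seed and the history. Apart from the prior, $\sigma$ enters only through the probabilities of the observed items. Each of these depends on public data and on one model's signs. The posterior therefore factorizes as claimed.

Let $P_\sigma$ be the law of $\mathcal H_T$ given $\sigma$. Let $P_0$ be its law when all signs are replaced by zero, with the strategies of both players unchanged. In each round, the natural parameters of the two item distributions differ by at most $\delta$. Since $(\log\cosh)''\le1$, the chain rule gives $\mathrm{KL}(P_\sigma\|P_0)\le T\delta^2/2$.

By Pinsker's inequality and the independence of the signs under the prior,
$$\tfrac12\sum_{j,m}\mathbb E\Big[\mathbb E[\sigma_{j,m}\mid\mathcal H_{t-1}]^2\Big]\le\sum_{j,m}I(\sigma_{j,m};\mathcal H_T)\le I(\sigma;\mathcal H_T)\le\mathbb E\,\mathrm{KL}(P_\sigma\|P_0)\le\frac{T\delta^2}2 .$$
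Averaging over $j$ completes the proof. ∎

### B.2 Regret on a Probe (Lemma 7)

Let $z$ be $z_{\mathbf W_t}(p)$ shifted to have mean zero, so that $\|z\|=\operatorname{dev}(z)$. Write $H=H(z)$ and $u=L(\bar\sigma+b)$. By (2) and Lemma 6, the conditional expectation divided by $\Delta$ equals
$$L\sum_{m\in S}H_{mm}(1-\bar\sigma_m^2)+\bar\sigma^\top Hu-\bar\sigma^\top Hz .$$
The first term is nonnegative. So is the second, since $u\in\{0,L\bar\sigma\}$.

If $\|z\|\ge1$, the expression is at least $-\|z\|\ge L-\mu\|z\|^2$, which suffices.

If $\|z\|<1$, then $e^{-2}/M\le\pi_m(z)\le e^2/M$. Hence $H_{mm}\ge e^{-4}/(2M)$ and $\|H\|_2\le e^2/M$. Since $|S|\ge M/5$, the first term is at least $L/600-L\|\bar\sigma\|^2/M$. Finally,
$$|\bar\sigma^\top Hz|\le\frac{e^2}M\|\bar\sigma\|\|z\|\le\frac{\|z\|^2}{ML}+\frac{14L\|\bar\sigma\|^2}M .\qquad∎$$

### B.3 Reduction (Lemma 8)

Set $\delta=10^{-3}\sqrt{NM/T}$ and $\beta=\delta^{1/3}$. Recall that $M,N\le n$ and $1/L\le16\sqrt{2n}$. For $T\ge\operatorname{poly}(n,K,Q)$, we may therefore assume
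$$\delta^2N\le\tfrac34,\qquad\beta\le\tfrac1{20},\qquad Q\beta\le1,\qquad K^2Q\beta\le c_0L,$$
where $c_0$ is a sufficiently small absolute constant.

**Realizing a pair.** Discard pairs with $y_l=0$. Replacing $q_l$ by $-q_l$ changes no logits, so assume $\langle g_0,q_l\rangle\ge0$. Put $\hat y_l=y_l/\|y_l\|$ and
$$q_l'=q_l+\beta g_0+2\sum_m\operatorname{artanh}\Big(\frac{\beta^2\hat y_{l,m}}{\langle g_0,q_l\rangle+\beta}\Big)w_m .$$
Then $\|q_l'-q_l\|\le5\beta$, so $\|q_l'\|\le1$. By (1), $\|R(q_l')-\beta^2\hat y_l\|_\infty\le\delta=\beta^3$.

Suppose both parameters are $K$-bounded. On the unit ball, $\ell(q,y;\mathbf W,\mathbf W')$ is then at most $2K\|y\|_\infty$ in absolute value. It is also $O(K^2\|y\|_\infty)$-Lipschitz in $q$, because the derivative of a softmax covariance with respect to the logits is a third central moment. Thus, uniformly in $\sigma$,
$$\ell(q_l',R(q_l');\mathbf W_t,\mathbf W^\sigma)=\beta^2\,\ell(q_l,\hat y_l;\mathbf W_t,\mathbf W^\sigma)+O(K^2\beta^3).\tag{5}$$

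**The adversary.** After drawing $j$, it issues $p$ with probability $1/2$, each $q_l'$ with probability $\Delta\|y_l\|/(2\beta^2)$, and the zero query otherwise. The anchor probabilities sum to at most $Q\beta/2\le1/2$. All these queries satisfy the hypothesis of Lemma 6.

**The regret.** Condition on $(\mathcal H_{t-1},j,\mathbf W_t)$. The main term of (5) is affine in $\mathbf W^\sigma$. By Lemma 6, taking its expectation replaces $\mathbf W^\sigma$ with $\overline{\mathbf W}$. Combining Lemma 7 with (3), the round contributes at least
$$\frac\Delta2\Big(\frac L{1200}-\frac{258L\|\bar\sigma\|^2}M-O(K^2Q\beta)\Big).$$
Lemma 6 gives $\mathbb E\|\bar\sigma\|^2/M\le10^{-6}$, so the expected contribution is at least $c\delta L$. Since $N\ge n/2$,
$$T\delta L\ge\frac{10^{-3}}{32}F_k\sqrt{MT}.$$
This bounds from below the average over $\sigma$ of the regret against $\mathbf W^\sigma$. Some fixed $\sigma$ attains at least the average, and its comparator is non-random, as the definition of $\widetilde{\mathfrak R}_T$ requires. ∎

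## C Omitted Proofs for Softmax Rigidity

### C.1 Rigidity (Theorem 9)

**Step 1: Analytic continuation.** Softmax is holomorphic and bounded on the tube $\{z:|\operatorname{Im}z_m|<\pi/4\text{ for all }m\}$, because there
$$\operatorname{Re}\sum_me^{z_m}\ge2^{-1/2}\sum_m|e^{z_m}|.$$
As $\mathcal Z$ is compact, each real $(x,v)$ has a complex neighborhood on which $x\zeta(v)$ lies in this tube for all $\zeta\in\mathcal Z$. The left side of (4) is therefore real-analytic on $\mathbb R^{1+M}$. It vanishes on an open set, so (4) holds for all $(x,v)\in\mathbb R^{1+M}$.

**Step 2: The learner inherits the comparator's gaps.** For a nonempty proper subset $I\subset[M]$, define
$$\gamma_I(v)=\max_{m\in I}\zeta_m(v)-\max_{m\notin I}\zeta_m(v),\qquad a_I(v)=\min_{m\in I}v_m-\max_{m\notin I}v_m .$$
We claim that almost surely
$$|\gamma_I(v)|\ge a_I(v)\qquad\text{for all }I\text{ and }v.\tag{6}$$
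Both sides are continuous, so it suffices to treat a fixed $I$ and a fixed rational $v$ with $a=a_I(v)>0$.

Write $\gamma=\gamma_I(v)$. For $x>0$, let $\pi=\pi(x\zeta(v))$ and $\omega_x=\pi(I)\pi(I^c)$. Then
$$M^{-2}e^{-x|\gamma|}\le\omega_x\le Me^{-x|\gamma|},\qquad \mathbf 1_I^\top H(x\zeta(v))\,y=\omega_x\big(\mathbb E_\pi[y\mid I]-\mathbb E_\pi[y\mid I^c]\big).$$
For $y=v$, the difference of conditional means is at least $a$. For $y=\zeta(v)$, it is at most $\gamma+(\log M)/x$, since a Gibbs average at inverse temperature $x$ is within $(\log M)/x$ of the maximum. Multiplying (4) by $\mathbf 1_I^\top$ therefore gives
$$\mathbb E\Big[\omega_x\Big(a-\gamma-\frac{\log M}x\Big)\Big]\le0 .\tag{7}$$

Suppose that $|\gamma|\le a-3\kappa$ with positive probability, for some $\kappa>0$. For $x\ge(\log M)/\kappa$, this event contributes $\Omega(e^{-x(a-3\kappa)})$ to (7). The integrand is negative only when $\gamma>a-\kappa$. There its magnitude is $O(e^{-x(a-\kappa)})$, because $\gamma$ is bounded. The implied constants do not depend on $x$, so (7) fails for large $x$. This proves (6).

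Call $m$ a *leader* at $v$ if it maximizes $\zeta_m(v)$. By (6),
$$\text{any two leaders }i,i'\text{ at }v\text{ satisfy }v_i=v_{i'}.\tag{8}$$
Indeed, if $v_i>v_{i'}$, the set $I=\{m:v_m\ge v_i\}$ has $\gamma_I(v)=0<a_I(v)$.

**Step 3: There are no near-ties at the origin.** Let $C\ge1$ bound the absolute values of the quadratic coefficients of $\zeta_i-\zeta_{i'}$, over all $i,i'$ and $\zeta\in\mathcal Z$. Put $\alpha_0=1/(2C)$.

Fix $\zeta$ satisfying (6) and a model $m$ that is not a leader at $0$. Let
$$G(v)=\max_{i\ne m}\zeta_i(v)-\zeta_m(v).$$
We show that $G(0)\ge1/(4C)$.

Applying (6) to $\{m\}$ or its complement gives $|G(\alpha e_m)|\ge|\alpha|$, where $e_m$ is the $m$-th coordinate vector. Since $G(0)>0$, continuity yields $G(\alpha e_m)\ge|\alpha|$ for all $\alpha$.

For small $\varepsilon>0$, the function $G$ is therefore positive on the segment
$$\{\alpha e_m+\varepsilon(1,2,\dots,M):|\alpha|\le\alpha_0\},$$
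so $m$ never leads there. The other coordinates of $v$ are distinct on this segment. By (8), the leader is unique at each point, and hence constant along the segment.

Letting $\varepsilon\to0$ along a subsequence gives a single $i\ne m$ that leads at $\alpha e_m$ for all $|\alpha|\le\alpha_0$. On this interval, $G(\alpha e_m)$ is thus one quadratic in $\alpha$, with leading coefficient at most $C$. Averaging its values at $\pm\alpha_0$ gives $G(0)+C\alpha_0^2\ge\alpha_0$, that is, $G(0)\ge1/(4C)$.

**Step 4: A trace identity.** Since $\partial_x\pi(x\zeta)=H(x\zeta)\zeta$, integrating (4) over $x\in[0,X]$ gives
$$\mathbb E\,\pi(X\zeta(v))-\tfrac1M\mathbf 1=\int_0^X\mathbb E[H(x\zeta(v))]\,v\,dx .$$
Let $z=\zeta(0)$, and let $B$ be the Jacobian of $\zeta$ at $0$. Differentiating in $v$ at $0$ and taking traces,
$$X\,\mathbb E\operatorname{Tr}[H(Xz)B]=\int_0^X\mathbb E\operatorname{Tr}H(xz)\,dx .\tag{9}$$

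Let $\nu$ be the number of leaders at $0$, and let $H_\infty=\lim_{x\to\infty}H(xz)$. Then $\operatorname{Tr}H_\infty=1-1/\nu$. By Step 3, $H(xz)=H_\infty+O(e^{-x/(4C)})$ almost surely, with a non-random constant. Hence, as $X\to\infty$, (9) becomes
$$X\,\mathbb E\big[\operatorname{Tr}(H_\infty B)-\operatorname{Tr}H_\infty\big]+o(1)=\int_0^X\mathbb E\Big[\frac1\nu-\|\pi(xz)\|^2\Big]dx .$$
The right side converges, again by Step 3. The coefficient of $X$ must therefore vanish, and so the integral over $[0,\infty)$ is zero.

Finally, $\|\pi(xz)\|^2\le\max_m\pi_m(xz)\le1/\nu$, and the last inequality is strict unless $\nu=M$. Thus $\nu=M$ almost surely. ∎

### C.2 Existence of Anchors (Corollary 10)

The possible left sides form a linear subspace $\mathcal V$ of the continuous functions on $\mathcal Z$. Put $\varphi(\zeta)=\mu\operatorname{dev}(\zeta(0))^2-\varepsilon$. Suppose $\mathcal V$ misses the open convex set $\mathcal U=\{f:f>\varphi\text{ everywhere}\}$.

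By Hahn–Banach, some continuous linear functional vanishes on $\mathcal V$ and is positive on $\mathcal U$. Since $\mathcal U$ is closed under adding nonnegative functions, the functional is nonnegative on such functions. By the Riesz representation theorem, it is a positive multiple of a probability measure on $\mathcal Z$.

This measure satisfies (4), so Theorem 9 gives $\mathbb E[\varphi+\varepsilon/2]=-\varepsilon/2$. That contradicts $\varphi+\varepsilon/2\in\mathcal U$. ∎

### C.3 Main Lower Bound (Theorem 3)

Enlarge $K$ if necessary so that $K\ge F_k$. Apply Corollary 10 with the $\mu$ of Lemma 7 and $\varepsilon=L/1200$. Use the anchor
$$\big(\sqrt{x_l}\,p_j(-\bar\sigma+v_l/L),\ y_l\big)_l .$$
For every $K$-bounded $\mathbf W$, the map $\zeta(v)=z_{\mathbf W}(p_j(-\bar\sigma+v/L))$ lies in $\mathcal Z$, and $\zeta(0)=z_{\mathbf W}(p)$. The corollary therefore implies (3). The weight depends only on $(M,L,K)$, so Lemma 8 applies. ∎

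## D Explicit Anchors for Proper Learners (Theorem 4)

Take $S=\{1,\dots,\lfloor M/3\rfloor\}$ and $K=F_k$. For adaptive queries, take $n=2kM$ and $b=-\bar\sigma$. For i.i.d. queries, take $b=0$ and $n=\max\{2kM,\lceil M^2F_k^2/512\rceil\}$, which ensures $L\le1/M$. We first hold the models outside $S$ in place, and then use them as a reference for the rest.

**Comparators outside $S$.** Give each of $g_0,g_i,h_{i,m},f_j$ a fresh orthonormal companion. The total dimension is at most $5n\le d$. Let $V$ be the sum of the resulting planes, and let $W^\circ$ maximize the Frobenius norm among elements of $\mathbb B$ supported on $V$.

Membership in $\mathbb B$ depends only on singular values. We may therefore take $W^\circ$ block diagonal, with one nonnegative and one nonpositive eigenvalue on each plane. Each block has a unit vector on which its quadratic form vanishes. Rotate the block so that this is the plane's original vector. Then $p^\top W^\circ p=0$ for every probe $p$.

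Since $|S^c|\ge2$, there is $y^\circ\perp\mathbf 1$ that vanishes on $S$ and has $1\le|y^\circ_m|\le M$ elsewhere. For $m\notin S$, set $W_m^\sigma=\operatorname{sign}(y_m^\circ)W^\circ$.

For $W\in\mathbb B$, its compression $W_V$ to $V$ also lies in $\mathbb B$, so $\|W_V\|_F\le\|W^\circ\|_F$. Consequently,
$$\langle W^\circ,W^\circ-W\rangle\ge\tfrac12\|W^\circ-W_V\|_F^2\ge\tfrac12(p^\top Wp)^2.\tag{10}$$

**Short queries.** For $y\perp\mathbf 1$ and $\|q\|\le1$, put $z=z_{\mathbf W}(q)$ and $u=z_{\overline{\mathbf W}}(q)$. The pair $(\sqrt x\,q,\ y/x)$ contributes
$$\Phi_{q,y}(x)=y^\top H(xz)(u-z)$$
to (3). With a tilde denoting subtraction of the coordinate mean,
$$M\Phi_{q,y}(0)=y^\top(u-z),\qquad M\Phi_{q,y}'(0)=\sum_my_m\tilde z_m(\tilde u_m-\tilde z_m).$$
The first two derivatives of $\Phi_{q,y}$ are $O(K^3\|y\|_\infty)$. Thus $\Phi_{q,y}(x)$ and $(\Phi_{q,y}(2x)-\Phi_{q,y}(x))/x$ approximate $\Phi_{q,y}(0)$ and $\Phi_{q,y}'(0)$ within $O(xK^3\|y\|_\infty)$, using pairs of total weight $O(\|y\|/x^2)$.

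From now on, $z$ and $u$ denote the logits at the probe $p$.

**A linear anchor.** Write $W^\circ=\sum_r\alpha_r\xi_r\xi_r^\top$, with each unit eigenvector $\xi_r$ in one of the planes. Each $\xi_r$ then meets the orthogonality requirements of Definition 1. By (10),
$$A_1:=M\sum_r\alpha_r\Phi_{\xi_r,y^\circ}(0)=\sum_{m\notin S}|y_m^\circ|\,\big\langle W^\circ,W^\circ-\operatorname{sign}(y_m^\circ)W_m\big\rangle\ge\tfrac12\sum_{m\notin S}z_m^2 .$$

**A quadratic anchor.** Let $\phi=|S|/M\le1/3$ and $y=\phi\mathbf 1-\mathbf 1_S$. Then
$$A_2:=M\Phi_{p,y}'(0)=\mathcal B(z,z-u),\qquad\text{where }\mathcal B(a,a')=\sum_m(\mathbf 1_S(m)-\phi)\,\tilde a_m\tilde a_m'.$$
The form $\mathcal B$ has operator norm at most 1. If $a$ is supported on $S$, expanding and applying Cauchy–Schwarz gives
$$\mathcal B(a,a)=(1-\phi)\Big(\|a\|^2-\frac2M\big(\textstyle\sum_ma_m\big)^2\Big)\ge(1-\phi)(1-2\phi)\|a\|^2\ge\tfrac29\|a\|^2 .$$
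Split $z=a+a'$ into its parts on $S$ and $S^c$. Then
$$\mathcal B(z,z)\ge\tfrac19\|a\|^2-10\|a'\|^2,\qquad \mathcal B(z,u)\le\tfrac1{18}\|z\|^2+\tfrac92\|u\|^2 .$$
Together with $22A_1\ge11\|a'\|^2$, this yields
$$18\mu(A_2+22A_1)\ge\mu\|z\|^2-81\mu\|u\|^2 .\tag{11}$$

**Conclusion.** For adaptive queries, $u=0$. For i.i.d. queries, $u=L\bar\sigma$ and $\mu\le3/(ML)$, so $81\mu\|u\|^2\le243L\|\bar\sigma\|^2/M$.

Choose $x=1/\operatorname{poly}(n,K)$ so that the short queries approximate the left side of (11) within $L/1200$. This gives an anchor of polynomial weight satisfying (3). When $b=0$, it depends only on $j$. Lemma 8 completes the proof. ∎

## E The Saturation Threshold (Theorem 5)

Put $D_0^2=\min\{1,L/(1200\mu)\}$ and
$$\delta=\min\big\{10^{-3}\sqrt{NM/T},\ 1/(PK)\big\},$$
where $P=\operatorname{poly}(k,M,F_k)$ is sufficiently large. In particular, $\delta^2N\le3/4$.

The adversary can now compute $\mathbf W_t$. It draws $j$, forms $p=p_j(-\bar\sigma)$, and evaluates $z=z_{\mathbf W_t}(p)$ and $D=\operatorname{dev}(z)$. We show that it can force the round's conditional expected regret to be at least
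$$\Delta L\Big(\frac1{1200}-\frac{15\|\bar\sigma\|^2}M\Big).\tag{12}$$

**Case $D\le D_0$.** It issues $p$, and Lemma 7 gives (12).

**Case $D>D_0$.** Let $\tilde z$ be $z$ with its mean subtracted. For a small absolute constant $\kappa$, put
$$y=-\tilde z/D,\qquad x=\min\{1,1/D\},\qquad \beta=\frac{\kappa D}{K\sqrt M}\le\kappa .$$
The adversary issues $q=\sqrt x\,(p+\beta\sum_my_mw_m)$, which has norm at most 1.

Up to a multiple of $\mathbf 1$, the learner's logits at $q$ are $-xD(y+\rho_1)$ with $\|\rho_1\|\le2\kappa$. Its routing probabilities therefore lie in $[e^{-4}/M,\,e^4/M]$. Write $H=H(z_{\mathbf W_t}(q))$.

For $P$ large enough, $\delta\sqrt M\le\kappa\beta$. Then (1) and $|\tanh t-t|\le|t|^3/3$ give $R(q)=\frac{x\beta}8(y+\rho_2)$ with $\|\rho_2\|\le\kappa$. Since $y$ is a centered unit vector,
$$-R(q)^\top Hz_{\mathbf W_t}(q)=\frac{x^2\beta D}8(y+\rho_2)^\top H(y+\rho_1)\ge\frac{x^2\beta D}{8M}\big(e^{-4}-O(\kappa)\big)\ge\frac{cD_0^2}{KM^{3/2}}.$$
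This is at least $\Delta L$ for $P$ large enough.

The comparator's logits at $q$ are $xL(\sigma_j-\bar\sigma)$. By Lemma 6, their contribution has conditional mean
$$xL\sum_mH_{mm}\operatorname{Cov}\big(R_m(q),\sigma_{j,m}\big).$$
This is nonnegative, because $R_m(q)$ increases with $\sigma_{j,m}$. So (12) holds in this case too.

Summing (12) and applying Lemma 6, the regret averaged over $\sigma$ is at least $cT\delta L$. Substituting the value of $\delta$ proves the theorem. ∎
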